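\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\prob}[1]{\Pr\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ann}{\mathrm{Ann}}
\newcommand{\BR}{\mathrm{BayesRegret}}

\title{Optimal Learning of Lattice Bottlenecks via Critical Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to subpolynomial factors, the smallest Bayesian regret with which minimax paths can be learned on a two-dimensional network. The network is a periodic triangular lattice with $d$ base arms and independent standard Gaussian priors, and the cost of a path is the largest mean along it. We prove that every algorithm has regret at least $\min\{T^{13/36},d^{13/48}\}^{1-o(1)}$ after $T$ rounds, even if it observes the whole network in each round. We then give an algorithm that attains both exponents from semi-bandit feedback, up to a polylogarithmic factor in $dT$. Worst-case guarantees, in contrast, cannot go below order $\sqrt{dT}$ for $T\ge d$. The exponents are determined by the one-arm and four-arm exponents of critical percolation.
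\end{abstract}

\section{Introduction}

A minimax path between two nodes of a network is a path whose heaviest element, the bottleneck, is as light as possible. {\AA}kerblom, Hoseini and Haghir Chehreghani \cite{AHH} studied how to learn such paths when the weights are Gaussian with unknown means, and only the weights on the chosen path are observed. For the expected maximum weight, they bounded the Bayesian regret of Thompson Sampling by $\mathcal O(d\sqrt{T\log T})$, where $d$ is the number of base arms and $T$ is the horizon. They also introduced an \emph{approximate objective}, the maximum mean weight, and used it in all their experiments on real networks. That objective is the subject of this paper.

How far can a bound of this kind be improved? Over all networks, the answer is essentially known. The cost is monotone and Lipschitz in the maximum norm, and for such costs, with bounded feedback, an upper confidence bound method has regret $\mathcal O(\sqrt{dT\log T})$ \cite{CWY}. A network of $d$ parallel edges is an ordinary bandit, so order $\sqrt{dT}$ is unavoidable when $T\ge d$ \cite{ACFS}. This says little about road networks. Those in \cite{AHH} have between $3848$ and $11192$ edges, and the horizon is $6000$, so $\sqrt{dT}$ is about as large as $T$. Road networks, however, are roughly two-dimensional and have small degrees. We ask what the best possible regret is on a network of this kind.

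Existing results do not answer the question. The lower bounds for semi-bandits with additive \cite{KWAS} and non-linear \cite{MM} rewards use action sets designed to be hard. The upper bounds for general monotone objectives \cite{CHL,HG,ZN} are not tailored to the geometry of the network. Bayesian regret bounds of order $\log^2T$ \cite{Lai,AKK} have coefficients that grow with the number of arms. Bottleneck rewards have been studied in pure exploration \cite{DKC}, but there single arms can be sampled without traversing a path. Closest in spirit are bandits with infinitely many arms \cite{BCZ}, where the tail of the prior determines the regret exponent. In our problem a phase transition determines it.

In this paper, we show that on the triangular lattice the optimal Bayesian regret is
\[
\min\{T^{13/36},\,d^{13/48}\},
\]
up to an arbitrarily small error in the exponents and a polylogarithmic factor (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The lower bound holds with full information, so semi-bandit feedback costs nothing in the exponents. We know of no earlier regret rate that is given by critical exponents of percolation.

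The rate has a short heuristic explanation. After $T$ rounds, the means are known to precision about $\tau=T^{-1/2}$. Usually the bottleneck is close to one of the endpoints, and the rest of the path can be chosen with room to spare. With probability about $\tau^{5/18}$, however, the bottleneck value is within $\tau$ of the percolation threshold. Every long path then passes many nodes whose means cannot be distinguished from that threshold, and the learner loses about $\tau$ per round. The product $T\cdot\tau\cdot\tau^{5/18}$ is $T^{13/36}$. The main work is in the upper bound. The uncertain nodes can be spread over the whole network, and they must be sampled with few simple paths, each already known to be nearly optimal.

The link between bottlenecks and percolation thresholds is classical \cite{AHL} and has been applied to traffic \cite{Li}. We use the critical exponents from \cite{Kesten,LSW,SW}. Lemma~\ref{lem:stability} is a version of the stability property of Garban, Pete and Schramm \cite[Section~8]{GPS}, and we prove it by their method. Lemma~\ref{lem:tail} adapts the counting argument of Kiss, Manolescu and Sidoravicius \cite{KMS,Kiss}. Accepting and rejecting arms in stages follows \cite{EMM,CLK}. The new ingredients are the lower bound, a pruning rule that preserves a grid of safe routes, and the use of this grid to sample all remaining nodes in parallel.

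\section{Lattice Bottleneck Model}

This section describes the network, and then the prior and its relation to percolation.

\subsection{Bottleneck identification over a lattice}

Let $n\ge 2^{10}$ be a power of two, and let $V=(\mathbb Z/n\mathbb Z)^2$. Two nodes are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. This is the triangular lattice on a torus. Distances are measured in the maximum norm, and $\Lambda_r(v)$ is the box of nodes within distance $r$ of $v$. The source is $s=(0,0)$ and the target is $s'=(n/2,0)$.

The base arms are the $d=n^2$ nodes. A super arm, or \emph{route}, is the node set $\bm a$ of a simple path from $s$ to $s'$. Given means $\theta_v$, the cost of a route and the bottleneck value are
\[
\tilde f_{\bm\theta}(\bm a)=\max_{v\in\bm a}\theta_v,
\qquad
b=\min_{\bm a}\tilde f_{\bm\theta}(\bm a).
\]

We put the weights on nodes because the exponents that we use were proved for site percolation. To obtain a directed network with edge weights, as in \cite{AHH}, replace each node by an edge from an entry vertex to an exit vertex. Join each exit to the entries of the neighbors by edges of known constant weight $0$. Simple paths correspond exactly to routes, and the cost becomes $\max\{0,\tilde f_{\bm\theta}\}$. This truncation cannot increase regret, and our lower bound only compares two positive levels. Hence both theorems also hold for this network.

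\subsection{Probabilistic model and percolation estimates}

The means $\theta_v\sim\mathcal N(0,1)$ are independent. Given the means, all observations are independent, and those of node $v$ have law $\mathcal N(\theta_v,1)$. We fix $\eps\in(0,1/10)$. The positive constants $c$ and $C$ depend only on $\eps$ and may change from line to line.

A \emph{configuration} is a subset of $V$, whose elements are called open. The configuration
\[
\omega_x=\{v:\theta_v\le x\}
\]
is site percolation with parameter $\Phi(x)$, where $\Phi$ is the standard normal distribution function. It is critical at $x=0$, and $b\le x$ holds exactly when $\omega_x$ contains a route.

For integers $1\le r\le R\le n/8$, let $\Ann(v;r,R)$ be the set of nodes whose distance from $v$ is in $[r,R]$. A \emph{crossing} of this annulus is a path inside it from distance $r$ to distance $R$. A configuration has \emph{four arms} in the annulus if its restriction to the annulus has two components that contain crossings. By planar duality, two closed crossings then separate them. Four arms in an annulus imply four arms in every concentric annulus contained in it.

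We use four known facts about the infinite triangular lattice. They apply on the torus to events inside a rectangle that does not wrap around. See \cite{Nolin} for a detailed account and \cite[Section~2.2]{vdBN} for a summary.

\begin{itemize}
\item[(P1)] For $x\ge0$, the probability that $\omega_x$ crosses a rectangle lengthwise is bounded below by a positive function of the aspect ratio. Increasing events are positively correlated. These are the Russo--Seymour--Welsh and Harris inequalities.
\item[(P2)] The characteristic length $L:(0,\infty)\to[1,\infty)$ is non-increasing and satisfies $L(x)=x^{-4/3+o(1)}$ as $x\downarrow0$ \cite{Kesten,SW}. The probability that $\omega_{-x}$ joins a given node to distance $r$ is at most $Ce^{-cr/L(x)}$ \cite[Lemma~39]{Nolin}. By symmetry, the same holds for the complement of $\omega_x$.
\item[(P3)] As $x\downarrow0$, the probabilities that $\omega_x$ joins a given node to infinity, and to distance $L(x)$, are both $x^{5/36+o(1)}$ \cite{Kesten,LSW,SW}.
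\item[(P4)] For each $\alpha'<5/4$, the probability that $\omega_0$ has four arms in $\Ann(v;r,R)$ is at most $C_{\alpha'}(r/R)^{\alpha'}$ \cite{SW}.
\end{itemize}

The first three facts give the lower tail of the bottleneck value. All lemmas are proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:b}
For $0<x\le1$, we have $c\,x^{5/18+\eps}\le\prob{b\le x}\le C\max\{x,n^{-3/4}\}^{5/18-\eps}$.
\end{lemma}

\section{Online Bottleneck Learning on the Lattice}

In each round $t\le T$, the learner selects a route $\bm a_t$ and receives one observation of each node on it. We average the approximate regret of \cite{AHH} over the prior:
\[
\BR(T)=\E{\sum_{t=1}^T\bigl(\tilde f_{\bm\theta}(\bm a_t)-b\bigr)}.
\]
Throughout, we write
\[
h=\min\{T,n^{3/2}\},\qquad \lambda=\log(nT),
\]
so that $h^{13/36}=\min\{T^{13/36},d^{13/48}\}$.

\subsection{Lower bound for all algorithms}

\begin{theorem}\label{thm:lower}
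If $h$ is large enough in terms of $\eps$, every algorithm has $\BR(T)\ge h^{13/36-\eps}$. This holds even if the algorithm observes every node in every round.
\end{theorem}

\begin{proof}
We count only the first $T'=\lfloor h^{1-\eps}\rfloor$ rounds. Reveal in advance the observations of all nodes in these rounds, and put $\tau=(T'+1)^{-1/2}$. By Gaussian conjugacy,
\[
\theta_v=\mu_v+\tau\xi_v .
\]
Here the posterior means $\mu_v$ are independent $\mathcal N(0,1-\tau^2)$ variables. The $\xi_v$ are independent standard normals, and they are independent of the revealed data and of the learner's randomization. In particular, they are independent of $(\bm\mu,\bm a_t)$ for $t\le T'$.

Call $v$ \emph{low} if $\mu_v\le-\tau$. The low nodes form site percolation with parameter at most $\Phi(-\tau)$. For a large constant $C'$, let
\[
k=\lceil C'\log T'\rceil,\qquad \ell=\lceil C'L(\tau)\log T'\rceil .
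\]
By (P2), $3k\ell=h^{2(1-\eps)/3+o(1)}$. Since $n\ge h^{2/3}$, this is at most $n/8$ for large $h$.

By (P2) and a union bound, except with probability $C(k\ell)^2e^{-c\ell/L(\tau)}\le1/T'$, no path of low nodes that starts in $\Lambda_{3k\ell}(s)$ reaches distance $2\ell$ from its start. Every route traverses the $k$ disjoint sets
\[
\{v:3i\ell\le\|v-s\|\le3i\ell+2\ell\},\qquad 0\le i<k.
\]
Outside the exceptional event, every route therefore contains $k$ nodes that are not low. Such a node has $\theta_v>\tau$ whenever $\xi_v\ge2$. Hence, for $t\le T'$,
\[
\prob{\tilde f_{\bm\theta}(\bm a_t)\le\tau}\le\frac1{T'}+\Phi(2)^k\le\frac2{T'}.
\]
The regret of a round is non-negative, and it is at least $\tau/2$ if $b\le\tau/2$ and $\tilde f_{\bm\theta}(\bm a_t)>\tau$. For large $h$, Lemma~\ref{lem:b} now gives
\[
\BR(T)\ge T'\cdot\frac\tau2\left(c\,\tau^{5/18+\eps}-\frac2{T'}\right)
\ge c\,(T')^{13/36-\eps/2}\ge h^{13/36-\eps}.\qedhere
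\]
\end{proof}

\subsection{Elimination of non-pivotal nodes}

For a configuration $\eta$, let $F(\eta)\in\{0,1\}$ indicate that $\eta$ contains a route. Let $G(\eta)\in\{0,1\}$ indicate that $\eta$ contains a cycle that is not contractible on the torus. A node $v$ is \emph{pivotal} for $H\in\{F,G\}$ in $\eta$ if $H(\eta\cup\{v\})\ne H(\eta\setminus\{v\})$.

Algorithm~\ref{alg} works in stages of increasing precision. It maintains a set $O$ of \emph{accepted} nodes, which are believed to lie below the bottleneck, and a set $A$ of \emph{active} nodes, which are still being sampled. Nodes believed to lie above the bottleneck are \emph{rejected}. Only routes inside $O\cup A$ are played.

The algorithm also maintains a family $\mathcal F\subseteq\{F,G\}$. To \emph{prune} is to remove from $A$ every node on which none of the Boolean functions
\[
U\longmapsto H(O\cup U),\qquad U\subseteq A,\quad H\in\mathcal F,
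\]
depends. The removed nodes are called \emph{discarded}. The objective involves only $F$. The function $G$ serves to keep a fine grid of cycles inside $O\cup A$ for as long as $b$ cannot be distinguished from the critical level $0$.

\begin{algorithm}[ht]
\caption{Pivotal elimination for minimax paths}\label{alg}
\textbf{Input}: Side length $n$ and horizon $T$. The algorithm stops after $T$ rounds.
\begin{algorithmic}[1]
\State $O\gets\emptyset$, \ $A\gets V$, \ $\mathcal F\gets\{F,G\}$, \ $\mathit{critical}\gets\text{true}$
\For{$j\gets0,1,2,\dots$}
\State $\Delta_j\gets2^{-j}$, \ $m_j\gets\lceil16\lambda/\Delta_j^2\rceil$
\State Take a smallest family of routes in $O\cup A$ that covers $A$, and play each $m_j$ times
\State For $v\in A$, let $\hat\theta_v$ be the average of the first $m_j$ observations of $v$
\State $\hat b\gets$ bottleneck value for the weights $-\infty$ on $O$, $\hat\theta_v$ on $A$, and $+\infty$ elsewhere
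\State \textbf{if} $|\hat b|>7\Delta_j$ \textbf{then} $\mathit{critical}\gets\text{false}$ and $\mathcal F\gets\{F\}$\label{line:flag}
\State $J\gets[-8\Delta_j,8\Delta_j]$ if $\mathit{critical}$, and $J\gets[\hat b-\Delta_j,\hat b+\Delta_j]$ otherwise
\State Accept each $v\in A$ with $\hat\theta_v+\Delta_j<\min J$, moving it to $O$
\State Reject each $v\in A$ with $\hat\theta_v-\Delta_j>\max J$, removing it from $A$
\State Prune\label{line:prune}
\State \textbf{if} some active node is on no route in $O\cup A$ \textbf{then} $\mathcal F\gets\{F\}$ and prune again\label{line:reprune}
\EndFor
\end{algorithmic}
\end{algorithm}

A stage is called \emph{critical} if the flag is still true after line~\ref{line:flag}. The algorithm is well defined for all observations. Indeed, $\hat b\in J$ in every stage, so the relations $F(O)=0$ and $F(O\cup A)=1$ are preserved. After pruning with $F$ alone, each active node is pivotal for $F$ in a subset of $O\cup A$, and so lies on a route in $O\cup A$. Thus line~\ref{line:reprune} guarantees a covering family for the next stage. For stage $0$, one exists by Lemma~\ref{lem:cover} below.

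\subsection{Regret analysis of pivotal elimination}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} has $\BR(T)\le C\,h^{13/36+19\eps}\log^{36}(nT)$.
\end{theorem}

The algorithm does not depend on $\eps$, so the exponent matches Theorem~\ref{thm:lower}. Restarting with doubled horizons gives an anytime algorithm, at the price of one more logarithm. We have not optimized the power of the logarithm.

We first show that few nodes in any region can survive pruning. For $x>0$, let $X_x=\{v:|\theta_v|\le x\}$. Each node belongs to $X_x$ with probability at most $x$. An \emph{$x$-perturbation} is any configuration that agrees with $\omega_0$ outside $X_x$. Let $W_x(v;r,R)$ be the event that some $x$-perturbation has four arms in $\Ann(v;r,R)$. It depends only on the means in this annulus. Put
\[
\alpha=\tfrac54-\eps,\qquad\gamma=2-\alpha=\tfrac34+\eps.
\]
Below the scale $x^{-1/\gamma}$, the four-arm estimate survives an arbitrary choice of states on $X_x$.

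\begin{lemma}\label{lem:stability}
There are $c_0>0$ and $C_0\ge1$ such that $\prob{W_x(v;r,R)}\le C_0(r/R)^\alpha$ whenever $1\le r\le R\le n/8$ and $xR^\gamma\le c_0$.
\end{lemma}

The number of routes in a stage depends on the most crowded region, so we also need a tail bound.

\begin{lemma}\label{lem:tail}
There is $c_1>0$ with the following property. Let $k\ge2$, $R\le n/8$ and $k^3xR^\gamma\le c_1$, and let $Q$ be a square of $R\times R$ nodes. The probability that at least $k$ nodes $v\in Q\cap X_x$ satisfy $W_x(v;1,R)$ is at most $e^{-k}$.
\end{lemma}

Let $Z_x$ be the set of nodes of $X_x$ that are pivotal for $F$ or $G$ in some $x$-perturbation. This set increases with $x$. For large constants $C_1,C_2\ge1$, define
\begin{align*}
\mathcal X&=\{2^i:i\in\mathbb Z,\ T^{-1/2}\le2^i\le16\lambda\},\\
\ell_x&=\text{the least power of two that is at least }C_1\lambda\max\{1,x^{-4/3-\eps}\},\\
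Y_x&=Z_x\cap\bigl(\Lambda_{256\ell_x}(s)\cup\Lambda_{256\ell_x}(s')\bigr),\\
K&=\lceil C_2\lambda^{11}h^{6\eps}\rceil.
\end{align*}
We regard the sequence of observations of each node as drawn in advance. Note that a completed stage has $m_j\le T$, and hence $\Delta_j\ge T^{-1/2}$.

\begin{lemma}\label{lem:good}
Let $\mathcal E$ be the event that the following three statements hold. Then $\prob{\mathcal E^c}\le C(nT)^{-4}$.
\begin{itemize}
\item[(E1)] Every node has $|\theta_v|\le\lambda$. Whenever $m_j\le T$, the average of its first $m_j$ observations is within $\Delta_j$ of $\theta_v$.
\item[(E2)] For $x\in\mathcal X$ with $\ell_x\le n/512$, all components of $\omega_{-x/16}$ and of $V\setminus\omega_{x/16}$ have diameter less than $\ell_x$.
\item[(E3)] For $x\in\mathcal X$, every box of radius $256\ell_x$ contains at most $K$ nodes of $Z_x$.
\end{itemize}
\end{lemma}

Next we show how to sample a locally sparse set in parallel. A \emph{band} of width $\ell$ consists of $\ell+1$ consecutive rows, or columns, of the torus. A set $S\subseteq V$ is an \emph{$\ell$-mesh} if every band of width $\ell$ contains a non-contractible cycle of $S$.

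\begin{lemma}\label{lem:cover}
Let $\ell\in[1,n/128]$ be a power of two, and let $S$ be an $\ell$-mesh that contains a route. Suppose that each node of $A\subseteq S$ lies on a route in $S$ or on a non-contractible cycle in $S$. If every box of radius $8\ell$ contains at most $N$ nodes of $A$, then at most $16N$ routes in $S$ suffice to cover $A$.
\end{lemma}

This bound does not depend on the size of $A$. To apply it, we record what the algorithm knows. Let $D$ be the set of discarded nodes.

\begin{lemma}\label{lem:invariant}
On $\mathcal E$, the following hold after each pruning in stage $j$.
\begin{itemize}
\item[(i)] $H(O\cup U\cup D')=H(O\cup U)$ for all $H\in\mathcal F$, $U\subseteq A$ and $D'\subseteq D$.
\item[(ii)] Accepted nodes have $\theta_v<b$, rejected nodes have $\theta_v>b$, and some active node has $\theta_v=b$.
\item[(iii)] If the stage is critical, then $|b|\le8\Delta_j$, active nodes have $|\theta_v|\le10\Delta_j$, accepted nodes have $\theta_v<-8\Delta_j$, and rejected nodes have $\theta_v>8\Delta_j$. Otherwise, $|b|>6\Delta_j$ and active nodes have $|\theta_v-b|\le4\Delta_j$.
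\item[(iv)] Each active node is pivotal for some $H\in\mathcal F$ in a subset of $O\cup A$, and also in a configuration that agrees with $\omega_b$ outside $A$.
\end{itemize}
\end{lemma}

There are now two situations. While the stages are critical, active nodes can be anywhere, but $O\cup A$ is a mesh. Afterwards, they are confined to the surroundings of the source and the target. Put $x_j=16\Delta_j$ if stage $j$ is critical. Otherwise, let $x_j$ be the power of two with $x_j/4<|b|\le x_j/2$.

\begin{lemma}\label{lem:stage}
On $\mathcal E$, at the end of stage $j$, we have $x_j\in\mathcal X$, $x_j\ge\max\{b,\Delta_j\}$ and $A\subseteq Z_{x_j}$. If the stage is not critical, then $A\subseteq Y_{x_j}$. In both cases, stage $j+1$ uses at most $16K$ routes.
\end{lemma}

By Lemma~\ref{lem:invariant}, each route of stage $j+1$ costs at most $b+18\Delta_j$. If only one node is active, each costs exactly $b$. Let $\mathcal B_j$ be the event that $\mathcal E$ holds and stage $j$ is completed with $|A|\ge2$. This event requires $b$ to be close to $0$, or two potentially pivotal nodes to have nearly equal means.

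\begin{lemma}\label{lem:tie}
With $y_j=\max\{\Delta_j,n^{-3/4}\}$, we have $\prob{\mathcal B_j}\le C\lambda K^2\Delta_j\,y_j^{-13/18-\eps}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The regret of any round is at most $2\max_v|\theta_v|$, and $\E{\max_v\theta_v^2}\le n^2$. By the Cauchy--Schwarz inequality, the event $\mathcal E^c$ contributes at most $2Tn\prob{\mathcal E^c}^{1/2}\le C$.

Stage $0$ uses a bounded number of routes, by Lemma~\ref{lem:cover} with $S=A=V$ and $\ell=1$. On $\mathcal E$, its regret is at most $C\lambda^2$. The regret of stage $j+1$ on $\mathcal E$ is at most
\[
16K\cdot m_{j+1}\cdot18\Delta_j\cdot\mathbf 1_{\mathcal B_j}\le\frac{C\lambda K}{\Delta_j}\,\mathbf 1_{\mathcal B_j}.
\]
Only $\mathcal O(\lambda)$ stages can be completed, and each of them has $y_j\ge h^{-1/2}$. By Lemma~\ref{lem:tie},
\[
\BR(T)\le C\lambda^2+C\lambda^3K^3h^{13/36+\eps/2}\le C\lambda^{36}h^{13/36+19\eps}.\qedhere
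\]
\end{proof}

\section{Conclusion}

On the triangular lattice, the optimal Bayesian regret for minimax paths grows like $T^{13/36}$ until $T$ is about $d^{3/4}$. It then stays at about $d^{13/48}$, apart from logarithmic factors. Thus the geometry of the network permits a polynomial improvement on the worst-case rate in both $d$ and $T$, and Theorem~\ref{thm:lower} shows where that improvement ends.

The result is asymptotic and statistical. We make no claim about the running time of Algorithm~\ref{alg}. It explores with very long routes, which the approximate objective does not penalize, so the analysis does not transfer to the expected maximum. We also leave open whether Thompson Sampling attains the optimal exponent under some rule for choosing among minimax paths.

\appendix
\section{Technical Details of the Analysis}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:b}]
For the lower bound, consider the following increasing events for $\omega_x$. Each of $s$ and $s'$ is joined to distance $n/8$. Each is surrounded by a circuit in its annulus of radii $n/16$ and $n/8$. The rectangle $[0,n/2]\times[0,n/32]$ is crossed lengthwise. Together these events imply $b\le x$. Each circuit can be formed from four rectangle crossings, so (P1) and (P3) give probability at least $cx^{5/18+\eps}$.

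For the upper bound, we may assume that $n$ is large. Let $x'=\max\{x,n^{-3/4+\eps/2}\}$. By (P2), $L(x')\le n/8$. If $b\le x$, then $\omega_{x'}$ joins both $s$ and $s'$ to distance $L(x')$, and these two events are independent. By (P3),
\[
\prob{b\le x}\le C(x')^{5/18-\eps/2}\le C\max\{x,n^{-3/4}\}^{5/18-\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Apply (P4) with an exponent strictly between $\alpha$ and $5/4$. This gives an integer $B\ge8$ such that, for all $\rho\ge1$, the probability that $\omega_0$ has four arms in $\Ann(v;2\rho,(B-2)\rho)$ is at most $B^{-\alpha}/2$. Let
\[
q_i=\prob{W_x(v;B^i,B^{i+1}-1)}.
\]
We prove by induction on $i\ge0$ that $q_i\le B^{-\alpha}$ whenever $B^{i+1}\le R$.

Put $\rho=B^i$. Suppose that a perturbation has four arms in $\Ann(v;\rho,B\rho-1)$, while $\omega_0$ does not have four arms in the middle annulus $\Ann(v;2\rho,(B-2)\rho)$. Reset the nodes of the middle annulus, one at a time, to their states in $\omega_0$. Every intermediate configuration is a perturbation. The last one does not have four arms in the large annulus. Hence the reset of some node $u\in X_x$ of the middle annulus destroys the four arms.

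The box $\Lambda_\rho(u)$ lies in the large annulus, and both ends of any crossing of the large annulus are at distance at least $\rho$ from $u$. We claim that $W_x(u;1,\rho)$ holds.
\begin{itemize}
\item If the reset opens $u$, it merges two crossing components. Each contains a neighbor of $u$ and reaches distance $\rho$ from $u$. They give two disconnected crossings of $\Ann(u;1,\rho)$.
\item If the reset closes $u$, then some crossing component has all its crossings passing through $u$. The two halves of one such simple crossing give two crossings of $\Ann(u;1,\rho)$. These are not connected inside that annulus, since otherwise $u$ could be bypassed.
\end{itemize}

The event $W_x(u;1,\rho)$ is independent of $\theta_u$. By independence in disjoint annuli and the induction hypothesis, its probability is at most $q_0\cdots q_{i-1}\le\rho^{-\alpha}$, where an empty product is $1$. A union bound over $u$ gives
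\[
q_i\le\tfrac12B^{-\alpha}+(2B\rho)^2x\rho^{-\alpha}\le\tfrac12B^{-\alpha}+4B^2c_0\le B^{-\alpha}
\]
for small $c_0$. This completes the induction. Multiplying over the indices $i$ with $r\le B^i$ and $B^{i+1}\le R$ yields $\prob{W_x(v;r,R)}\le(B^2r/R)^\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Take $c_1\le c_0$, and fix $S\subseteq Q$ with $|S|=k$. Run Kruskal's algorithm on the complete graph on $S$, with distances as lengths. It produces a spanning tree $\mathcal T$ and $2k-1$ clusters, counting the singletons and $S$ itself. Any two clusters are nested or disjoint.

For a cluster $P$, let $\beta_P$ be the length of the edge that creates it, with $\beta_P=1$ for singletons. Let $\beta'_P$ be the length of the edge that merges it into a larger cluster, with $\beta'_S=R$. The diameter of $P$ is at most $(k-1)\beta_P$, and its distance from $S\setminus P$ is at least $\beta'_P$. Choose $v_P\in P$ and put
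\[
\mathcal A_P=\{u:k\beta_P\le\|u-v_P\|<\beta'_P/2\}.
\]
These sets contain no node of $S$. They are also pairwise disjoint. If $P$ and $P'$ are disjoint, then $\|v_P-v_{P'}\|\ge\max\{\beta'_P,\beta'_{P'}\}$. If $P'\subsetneq P$, then $\beta'_{P'}\le\beta_P$, so all of $\mathcal A_{P'}$ is at distance less than $k\beta_P$ from $v_P$.

Suppose that every $v\in S$ lies in $X_x$ and satisfies $W_x(v;1,R)$. For each $P$ with $\beta'_P>4k\beta_P$, some perturbation then has four arms in $\mathcal A_P$. By Lemma~\ref{lem:stability}, this has probability at most $C_0(4k\beta_P/\beta'_P)^\alpha$. For the other clusters, the same expression is at least $1$. Each edge of $\mathcal T$ creates one cluster and ends two, so
\[
\prod_P\frac{\beta_P}{\beta'_P}=\frac1R\prod_{e\in\mathcal T}\frac1{|e|}.
\]
By independence, the event for $S$ has probability at most $(Ck^{2\alpha}x)^kR^{-\alpha}\prod_{e\in\mathcal T}|e|^{-\alpha}$.

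There are $k^{k-2}$ labeled trees on $k$ vertices, and each $S$ has $k!$ labelings. Moreover, $\sum_{0<\|z\|\le R}\|z\|^{-\alpha}\le CR^\gamma$. Summing over the position of a root and over the displacements along the edges bounds the total probability by
\[
(Ck^{2\alpha}x)^kR^{-\alpha}\cdot\frac{k^{k-2}}{k!}\,R^2(CR^\gamma)^{k-1}\le(Ck^3xR^\gamma)^k.
\]
This is at most $e^{-k}$ if $c_1$ is small.
\end{proof}

We will use the following observation twice.
\begin{quote}
$(*)$ Let $v$ be pivotal for $F$ or $G$ in $\eta$. If $1\le R\le n/8$ and both $s$ and $s'$ are at distance at least $R$ from $v$, then $\eta$ has four arms in $\Ann(v;1,R)$.
\end{quote}
Indeed, $\eta\cup\{v\}$ contains a route, or a non-contractible cycle, through $v$. Following it in both directions from $v$ gives two crossings of the annulus. If they were connected inside the annulus, we could bypass $v$. For a cycle, the bypass does not change the homotopy class, because the box is simply connected. In both cases $v$ would not be pivotal.

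\begin{proof}[Proof of Lemma~\ref{lem:good}]
By Gaussian tail bounds, (E1) fails with probability at most $2n^2e^{-\lambda^2/2}+C\lambda n^2e^{-8\lambda}$. For (E2), note that $L(x/16)\le C\max\{1,x^{-4/3-\eps}\}$ and $|\mathcal X|\le C\lambda$. If $C_1$ is large, (P2) and a union bound show that (E2) fails with probability at most $C\lambda n^2e^{-8\lambda}$.

For (E3), let $k=\lceil8\lambda\rceil$. Let $R_x$ be the largest power of two $R\in[1,n/8]$ with $k^3xR^\gamma\le c_1$, or $R_x=1$ if there is none. By Lemma~\ref{lem:tail}, the following holds except with probability $C\lambda^2n^2e^{-8\lambda}$. For every $x\in\mathcal X$ and every power of two $R\in[1,R_x]$, each $R\times R$ square has fewer than $k$ nodes $v\in X_x$ that satisfy $W_x(v;1,R)$. For $R=1$ this is trivial.

We now apply $(*)$. A node of $Z_x$ at distance at least $R_x$ from $\{s,s'\}$ satisfies $W_x(v;1,R_x)$. For a power of two $R<R_x$, the nodes of $Z_x$ at distance in $[R,2R)$ from $\{s,s'\}$ satisfy $W_x(v;1,R)$, and they lie in a bounded number of $R\times R$ squares. Including $s$ and $s'$, a box of radius $256\ell_x$ therefore contains at most
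\begin{equation}\label{eq:count}
Ck\left(\lambda+\varrho_x^2\right)
\end{equation}
nodes of $Z_x$, where $\varrho_x=\min\{\ell_x,n\}/R_x$.

For $x\ge1$, we have $\varrho_x\le C\lambda$. For $x\le1$, the inequalities $4/3-2\eps\le1/\gamma\le4/3$ give
\[
R_x\ge c\min\{n,\lambda^{-4}x^{-4/3+2\eps}\}.
\]
Hence $\varrho_x\le C\lambda^5x^{-3\eps}$, and $\varrho_x\le C\lambda^4$ if $x\le1/n$. Since $x\ge T^{-1/2}$ and $\min\{T^{1/2},n\}\le h$, we obtain $\varrho_x\le C\lambda^5h^{3\eps}$ in all cases. Thus \eqref{eq:count} is at most $K$ if $C_2$ is large. The three failure probabilities sum to at most $C(nT)^{-4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For each of the four offsets $o\in\{-8\ell,8\ell\}^2$, call the points of $o+32\ell\mathbb Z^2$ \emph{centers}. The boxes $\Lambda_{8\ell}(z)$ around the centers of all four offsets cover $V$. It therefore suffices to fix $o$, select at most one node $v_z\in A\setminus\{s,s'\}$ in each box $\Lambda_{8\ell}(z)$, and cover the selected nodes with four routes.

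Index the centers by $(\mathbb Z/M\mathbb Z)^2$, where $M=n/(32\ell)$ is divisible by $4$. The box with index $(0,0)$ contains $s$, and the box with index $(M/2,0)$ contains $s'$. Call them the \emph{end boxes}. If the selected node of an end box lies on a route in $S$, use that route and unselect the node. This takes at most two routes. We cover the remaining selected nodes with two more.

\emph{Hubs.} Since $S$ is a mesh, it crosses lengthwise every rectangle of width $\ell$ that does not wrap around. In particular, it contains a circuit $\Gamma_z$ around $z$ in $\Ann(z;9\ell,10\ell)$. If $v_z$ is selected, follow its route or non-contractible cycle in both directions until $\Gamma_z$ is first met. Both directions meet $\Gamma_z$, and at distinct nodes. For a route, this is because it is simple and both its endpoints are outside $\Gamma_z$. For a cycle, it is because the cycle would otherwise lie on and inside $\Gamma_z$, and be contractible.

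Let the hub $H_z$ be the union of $\Gamma_z$ and these two paths, or just $\Gamma_z$ if no node is selected. It is $2$-connected. By Menger's theorem, any two distinct nodes of $H_z$ are joined by a simple path in $H_z$ through $v_z$.

\emph{Connectors.} For neighboring centers $z$ and $z'=z+(32\ell,0)$, take a lengthwise crossing of $z+[8\ell,24\ell]\times[0,\ell]$ in $S$. Keep the part from its last visit to $\Gamma_z$ to its next visit to $\Gamma_{z'}$. Do the same for vertical neighbors, with the coordinates exchanged. All these rectangles are disjoint, so the connectors are disjoint. Apart from its endpoints, each connector lies outside all the circuits.

\emph{Two routes.} Walk on the centers from $(0,0)$ up column $0$, down column $1$, and so on. Since $M/2$ is even, the walk arrives at $(M/2-1,0)$ after exhausting the first $M/2$ columns. Finish with a step to $(M/2,0)$. Let the second walk be the translate of the first by $(M/2,0)$, traversed backwards. Both walks are simple, and together they visit every center. At each end box, they use different connectors.

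Turn each walk into a route as follows. Use its connectors, and cross each intermediate hub by a simple path through its selected node, if any. At the source, follow a fixed route in $S$ from $s$ until it first meets the hub of its box, at a node $u_0$. Let $u$ be the node where the connector of the walk meets this hub. If $u\ne u_0$, join them inside the hub through its selected node, if any. If $u=u_0$, continue directly along the connector. Treat the target in the same way. The pieces meet only at their endpoints, so the result is a route in $S$.

At each end box the two walks have different nodes $u$, so at least one of them has $u\ne u_0$. Hence the two routes cover all selected nodes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:invariant}]
Statement (i) holds initially. It is preserved by accepting and rejecting, which fix variables of the Boolean functions, and by shrinking $\mathcal F$. It is preserved by pruning, which removes variables on which the functions do not depend.

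We prove (ii) by induction. Whenever (i) and the two inequalities in (ii) hold, we have
\[
F\bigl(O\cup\{v\in A:\theta_v\le b\}\bigr)=F(\omega_b)=1,
\qquad
F\bigl(O\cup\{v\in A:\theta_v<b\}\bigr)=F(\{v:\theta_v<b\})=0.
\]
So some active node has mean $b$. Also, $b$ is the bottleneck value for the weights $-\infty$ on $O$, $\theta_v$ on $A$, and $+\infty$ elsewhere. Applying this at the start of stage $j$, (E1) gives $|\hat b-b|\le\Delta_j$. Hence $b\in J$ whether or not the stage is critical. Newly accepted nodes have $\theta_v<\min J$, and newly rejected nodes have $\theta_v>\max J$. This preserves the two inequalities.

If stage $j$ is critical, so were all earlier stages, and their intervals $J$ were larger. The first part of (iii) follows. Otherwise, the flag changed in a stage $i\le j$, which gives $|b|>6\Delta_i\ge6\Delta_j$. An active node then has $|\hat\theta_v-\hat b|\le2\Delta_j$, so $|\theta_v-b|\le4\Delta_j$.

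Finally, if $v$ survives pruning, one of the functions depends on $v$ and on none of the nodes just discarded. Thus $v$ is pivotal for some $H\in\mathcal F$ in $O\cup U$, for some $U\subseteq A$. By (i), it is also pivotal in $O\cup U\cup(D\cap\omega_b)$. By (ii), this configuration agrees with $\omega_b$ outside $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Write $x=x_j$ and $\ell=\ell_x$. Roman numerals refer to Lemma~\ref{lem:invariant}. By (iii) and (E1), we have $x\in\mathcal X$, $x\ge\Delta_j$ and $|b|\le x/2$. In a non-critical stage, each active mean has the sign of $b$ and satisfies
\begin{equation}\label{eq:range}
x/12<|b|/3<|\theta_v|<5|b|/3<x.
\end{equation}
So $A\subseteq X_x$ in both cases, and every configuration that agrees with $\omega_b$ outside $A$ is an $x$-perturbation. By (iv), $A\subseteq Z_x$ after each pruning.

If $\ell>n/512$, a box of radius $256\ell$ is the whole torus. Then $Y_x=Z_x$, and (E3) gives $|A|\le K$. One route per active node suffices.

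Assume from now on that $\ell\le n/512$. By (E2), the complement of $\omega_{x/16}$ does not join the two sides of any band of width $\ell$. By planar duality, $\omega_{x/16}$ is an $\ell$-mesh.

\emph{Non-critical stages.} Here $b>0$. Otherwise $b<-x/4$, and $\omega_{-x/16}$ would contain a route, contrary to (E2). By (iv) and \eqref{eq:range}, each active node $v$ is pivotal in a configuration that contains $\omega_{x/16}$. That configuration contains a circuit around $v$ in $\Ann(v;\ell,2\ell)$, so it does not have four arms in $\Ann(v;1,2\ell)$. By $(*)$, $v$ is within distance $2\ell$ of $s$ or $s'$. Thus $A\subseteq Y_x$ and $|A|\le2K$. Again, one route per active node suffices.

\emph{Critical stages.} We show by induction that the condition in line~\ref{line:reprune} is false in these stages. All earlier stages were critical and had no larger value of $\ell$. By the induction hypothesis, $G\in\mathcal F$ in line~\ref{line:prune}. Consider the sets just after that line.

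We claim that $O\cup A$ is a $4\ell$-mesh. Given a band of width $4\ell$, choose a parallel band of width $\ell$ inside it, at distance at least $\ell$ from both sides. The inner band contains a non-contractible cycle $\Gamma\subseteq\omega_{x/16}=\omega_{\Delta_j}$. By (iii), $\Gamma$ has no rejected node. By (i),
\[
G\bigl(O\cup(\Gamma\cap A)\bigr)=G\bigl(O\cup(\Gamma\cap A)\cup(\Gamma\cap D)\bigr)=1.
\]
So there is a non-contractible cycle $\Gamma'\subseteq O\cup(\Gamma\cap A)$. By (iii) and (E2), the components of $O$ have diameter less than $\ell$. Therefore $\Gamma'$ is not contained in $O$, and each of its nodes is within distance $\ell$ of $\Gamma$. Hence $\Gamma'$ lies in the given band, which proves the claim.

By (iv), each active node lies on a route or a non-contractible cycle in $O\cup A$. By (E3), each box of radius $32\ell$ contains at most $K$ active nodes. Lemma~\ref{lem:cover}, applied with $4\ell$ in place of $\ell$, covers $A$ with at most $16K$ routes. In particular, the condition in line~\ref{line:reprune} is false.
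\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tie}]
First consider the part of $\mathcal B_j$ where stage $j$ is critical and $\Delta_j\ge n^{-3/4}$. There $b\le8\Delta_j$ and $y_j=\Delta_j$. By Lemma~\ref{lem:b}, or trivially if $8\Delta_j>1$, its probability is at most $C\Delta_j^{5/18-\eps}=C\Delta_jy_j^{-13/18-\eps}$.

On the rest of $\mathcal B_j$, put $x=\max\{x_j,\bar x\}$, where $\bar x$ is the least power of two that is at least $16n^{-3/4}$. Then $x\in\mathcal X$, $x\ge y_j$ and $b\le x$. We check that $A\subseteq Y_x$.
\begin{itemize}
\item If $x_j\ge\bar x$, the stage is not critical, since the critical stages that remain have $x_j=16\Delta_j<\bar x$. So Lemma~\ref{lem:stage} gives $A\subseteq Y_x$.
\item If $x_j<\bar x$, then $A\subseteq Z_{x_j}\subseteq Z_{\bar x}$. Moreover, $\ell_{\bar x}\ge\bar x^{-4/3}\ge32^{-4/3}n>n/512$, so $Z_{\bar x}=Y_{\bar x}$.
\end{itemize}

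By Lemma~\ref{lem:invariant}(iii), any two active means differ by at most $20\Delta_j$. Hence, for some $x\in\mathcal X$ with $x\ge y_j$, the following event occurs:
\[
\mathcal C_x=\bigl\{b\le x,\ \ |Y_x|\le2K,\ \ |\theta_u-\theta_v|\le20\Delta_j\text{ for some distinct }u,v\in Y_x\bigr\}.
\]
This event does not involve the algorithm.

Fix $x$ and condition on the two sets $X_x$ and $\{v:\theta_v<-x\}$. They determine the family of $x$-perturbations, and hence $Y_x$. They also determine $\omega_x$, and hence whether $b\le x$. Under this conditioning, the means on $X_x$ are independent standard normals truncated to $[-x,x]$. Their density is at most $C/\min\{x,1\}$. A union bound over the pairs in $Y_x$, followed by Lemma~\ref{lem:b}, gives
\[
\prob{\mathcal C_x}\le\frac{CK^2\Delta_j}{\min\{x,1\}}\,\prob{b\le x}
\le CK^2\Delta_j\min\{x,1\}^{-13/18-\eps}
\le CK^2\Delta_j\,y_j^{-13/18-\eps}.
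\]
Summing over the $\mathcal O(\lambda)$ values of $x$ proves the lemma.
\end{proof}

\end{document}
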